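# Sharper bounds on the number of Tchebychev scalarizations for discrete multi-objective problems with repeated objective values

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple objective programming; Tchebychev norm; Generating methods; Local upper bounds

**Abstract.** We consider discrete problems with a fixed number $p\ge4$ of objectives and $N$ non-dominated points, on which each objective takes at most $R$ values. The best known bound on the number of fixed-size scalarizations needed to generate these points is $O(N^{d})$, where $d=\lfloor p/2\rfloor$. Given a step size and an upper bound on the objectives, we show that the modified augmented weighted Tchebychev norm needs only $O(\min\{N^{d-1}R,\ N^{1/d}R^{(p-1)(1-1/d)}\})$ subproblems. We also show that, up to logarithmic factors, the exponent $p/2$ can be replaced by $p/(1+\log_R N)$. Among methods that minimize quasiconvex functions of the objectives, our bounds have optimal order for $p=4$ and $p=5$, and for every $p\ge 4$ when $N\ge R^{\lceil p/2\rceil-1}$.

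## 1. Introduction

This paper studies how many single-objective subproblems are needed to generate the non-dominated set of a discrete multi-objective problem. Our aim is to account for a common feature of integer programs: the non-dominated points far outnumber the values of any one objective. Section 1.1 fixes notation, Section 1.2 reviews earlier bounds, and Section 1.3 summarizes our results.

### 1.1. Preliminaries

Let $P=\{1,\dots,p\}$ and consider
$$\min\ \mathbf f(\mathbf x)=[f_1(\mathbf x),\dots,f_p(\mathbf x)]\quad\text{subject to } \mathbf x\in X,$$
where $X\neq\emptyset$. Put $Z=\mathbf f(X)$. Throughout, $p\ge4$, $d=\lfloor p/2\rfloor$, and logarithms have base 2. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $p$.

**Definition 1.** We write $\mathbf y\leqq\mathbf z$ if $y_k\le z_k$ for all $k\in P$, and $\mathbf y<\mathbf z$ if $y_k<z_k$ for all $k\in P$. The *non-dominated set* $Z_N$ consists of the $\leqq$-minimal elements of $Z$. A set $X'\subseteq X$ with $\mathbf f(X')=Z_N$ is a *complete efficient set*.

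**Assumption 1.** $Z_N$ is finite, and for every $\mathbf z\in Z$ there is $\mathbf y\in Z_N$ with $\mathbf y\leqq\mathbf z$.

**Assumption 2.** We are given $s>0$ and $\mathbf z^{\rm ub}$ such that distinct values of any one objective on $Z_N$ differ by at least $s$, and $z_k+s\le z^{\rm ub}_k$ for all $\mathbf z\in Z_N$ and $k\in P$.

This is the setting of Holzmann and Smith (2018), with an explicit gap below $\mathbf z^{\rm ub}$. The gap is obtained by adding $s$ to each component of any upper bound.

**Definition 2.** Let $N$ and $R$ be integers with $2\le R\le N\le R^{p-1}$. An instance has *type* $(N,R)$ if $|Z_N|\le N$ and each objective takes at most $R$ values on $Z_N$. We set $\alpha=\log N/\log R\in[1,p-1]$.

The exact counts satisfy these inequalities whenever $|Z_N|\ge2$, because two non-dominated points cannot agree in $p-1$ components.

**Definition 3.** For $Y\subseteq Z_N$, the set $U(Y)$ of *local upper bounds* consists of the $\leqq$-maximal vectors $\mathbf u\leqq\mathbf z^{\rm ub}$ for which no $\mathbf y\in Y$ satisfies $\mathbf y<\mathbf u$.

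**Lemma 1.** *(See Klamroth, Lacour, & Vanderpooten, 2015.) Suppose that $\mathbf u\leqq\mathbf z^{\rm ub}$ and that no $\mathbf y\in Y$ satisfies $\mathbf y<\mathbf u$. Then $\mathbf u\in U(Y)$ if and only if, for each $k$ with $u_k<z_k^{\rm ub}$, some $\mathbf y\in Y$ has $y_k=u_k$ and $y_j<u_j$ for all $j\ne k$.*

**Proof.** Such a point $\mathbf y$ lies strictly below every $\mathbf u'\geqq\mathbf u$ with $u'_k>u_k$, so the condition implies maximality. If it fails for some $k$, then $u_k$ can be increased slightly, since $Y$ is finite. □

### 1.2. Literature review

We group the earlier work by the kind of guarantee it provides.

#### 1.2.1. Tchebychev norm methods

The augmented weighted Tchebychev norm is due to Steuer and Choo (1983). Dächert, Gorski, and Klamroth (2012) use it in a bi-objective generating method. Holzmann and Smith (2018) introduce the modified augmented weighted Tchebychev (MAWT) norm and prove that it generates $Z_N$ for any $p$ within $O(p^{N})$ iterations. They also test it in combination with the list management of Dächert, Klamroth, Lacour, and Vanderpooten (2017).

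#### 1.2.2. Bounds in the number of points

Laumanns, Thiele, and Zitzler (2006) obtain a bound of $O(N^{p-1})$ subproblems, and Dächert and Klamroth (2015) obtain a linear bound for three objectives. Klamroth et al. (2015) show that $|Z_N|+|U(Z_N)|=O(N^d)$ subproblems suffice in general. To our knowledge this remains the best bound for scalarizations of fixed size; see Gokaj, Marianczuk, and Truschel (2026) for a recent use.

The estimate $|U(Z_N)|=O(N^d)$ comes from computational geometry (Boissonnat, Sharir, Tagansky, & Yvinec, 1998; Kaplan, Rubin, Sharir, & Verbin, 2008). Products of planar staircases attain it, and in these examples $R$ is of order $N$. Agnarsson (1997) and Bayer, Peeva, and Sturmfels (1998) study the same quantity for monomial ideals.

Sylva and Crema (2004) need only $N+1$ subproblems, but add a disjunction for each point found. We do not consider subproblems of this growing, non-convex kind.

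#### 1.2.3. Bounds in the number of values

Bazgan, Jamain, and Vanderpooten (2013) bound $|Z_N|$ in terms of the number of values of each objective. Ehlers (2015) counts feasibility queries on a grid, treating the number of maximal infeasible points as a parameter.

A joint bound in $N$ and $R$ follows easily from the geometric estimate. After $j$ components of a local upper bound are fixed, the others form a local upper bound of a projected subset of $Z_N$. Hence
$$|U(Z_N)|=O\Big(\min_{0\le j\le p-1}R^{\,j}N^{\lfloor (p-j)/2\rfloor}\Big).\tag{1}$$
This includes both $O(N^d)$ and $O(R^{p-1})$, and we use it as our benchmark.

### 1.3. Contribution and overview

Define
$$B_1=N^{d-1}R,\qquad B_2=N^{1/d}R^{(p-1)(1-1/d)},\qquad B_3=N^{p/(1+\alpha)}(\log R)^{p(p-1)}.$$
Under Assumptions 1 and 2, we prove that $O(\min\{B_1,B_2,B_3\})$ subproblems suffice to generate a complete efficient set with the MAWT norm (Theorem 4). For every $p\ge4$ and every fixed $\alpha$ with $1<\alpha<p-1$, this improves (1) by a power of $R$. At the two endpoints, (1) is already tight. For example, when $N=R^2$ the exponent of $R$ falls from $p-1$ to at most $2p/3$, up to logarithmic factors.

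We also prove lower bounds for all methods that minimize quasiconvex functions of the objective vector (Theorem 7). They match the upper bound for $p\in\{4,5\}$, and for all $p\ge4$ when $N\ge R^{\lceil p/2\rceil-1}$. They match it up to logarithmic factors when $1+\alpha$ is an integer dividing $p$.

The algorithm is a known combination of the MAWT norm and local upper bounds. Our contribution is the bounds on $|U(Z_N)|$ and their optimality, so the improvement carries over to the generic method of Klamroth et al. (2015).

Section 2 states the algorithm and Section 3 analyzes it. Section 4 gives an example, Section 5 constructs worst-case instances, and Section 6 concludes.

## 2. Algorithm

For positive weights $\mathbf w$ and $\epsilon>0$, the MAWT norm is
$$\|\mathbf z\|^{\mathbf w,\epsilon}=\max_{k\in P}w_k|z_k|+\epsilon\sum_{k\in P}w_k|z_k|.$$
Algorithm 1 uses it to search below each local upper bound of the points found so far. The set $C$ stores the bounds below which no point exists.

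**Algorithm 1.** Generation of $Z_N$ from the inputs $s$ and $\mathbf z^{\rm ub}$.

1. Compute $z_k^{\rm lb}=\min_{\mathbf x\in X}f_k(\mathbf x)$ for $k\in P$. Set $r=\max_k(z_k^{\rm ub}-z_k^{\rm lb})$ and $\epsilon=s/(pr)$. Set $\widehat X=\widehat Z=C=\emptyset$.
2. If $U(\widehat Z)\subseteq C$, return $\widehat X$ and $\widehat Z$. Otherwise choose $\mathbf u\in U(\widehat Z)\setminus C$.
3. If $u_k\le z_k^{\rm lb}$ for some $k$, add $\mathbf u$ to $C$ and go to Step 2.
4. Set $w_k=1/(u_k-z_k^{\rm lb})$ and $g(\mathbf z)=\|\mathbf z-\mathbf z^{\rm lb}\|^{\mathbf w,\epsilon}$. Find a minimizer $\mathbf x^*$ of $g(\mathbf f(\mathbf x))$ over $X$.
5. If $g(\mathbf f(\mathbf x^*))<1$, add $\mathbf x^*$ to $\widehat X$ and $\mathbf f(\mathbf x^*)$ to $\widehat Z$. Otherwise add $\mathbf u$ to $C$. Go to Step 2.

The algorithm needs neither $N$ nor $R$. The set $U(\widehat Z)$ can be updated without optimizing over $X$ (Klamroth et al., 2015). We count only the subproblems in Steps 1 and 4.

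## 3. Algorithm proof

We first establish correctness, by combining the threshold test of Holzmann and Smith (2018, Theorem 5) with the counting argument of Klamroth et al. (2015).

**Proposition 1.** *Algorithm 1 returns $\widehat Z=Z_N$ and a complete efficient set $\widehat X$ after at most $p+|Z_N|+|U(Z_N)|$ subproblems.*

**Proof.** On $\{\mathbf z:\mathbf z\geqq\mathbf z^{\rm lb}\}$, the function $g$ is strictly increasing in each component. By Assumption 1, its minimum over $Z$ is attained, and every minimizer lies in $Z_N$.

If $g(\mathbf z)<1$, then $\mathbf z<\mathbf u$. Conversely, let $\mathbf z\in Z_N$ satisfy $\mathbf z<\mathbf u$. Lemma 1 and Assumption 2 give $u_k-z_k\ge s$, so $w_k(z_k-z_k^{\rm lb})\le1-s/r$ for all $k$. Thus
$$g(\mathbf z)\le(1-s/r)(1+p\epsilon)=1-(s/r)^2<1.$$

Each iteration therefore adds a new point of $Z_N$ to $\widehat Z$, or adds to $C$ a new vector $\mathbf u$ with no point of $Z_N$ strictly below it. In the second case $\mathbf u\in U(Z_N)$ by Lemma 1. Since $U(Z_N)$ is finite, this gives termination and the stated count.

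Suppose that some $\mathbf z\in Z_N\setminus\widehat Z$ remains at termination. For small $\eta>0$, no point of $\widehat Z$ lies strictly below $\mathbf z+\eta\mathbf 1$. By compactness, $\mathbf z+\eta\mathbf 1\leqq\mathbf u$ for some $\mathbf u\in U(\widehat Z)\subseteq C$. Then $\mathbf z<\mathbf u$, a contradiction. □

It remains to bound $|U(Z_N)|$, which we do on a grid.

**Definition 4.** Let $Y\subseteq\{1,\dots,R\}^p$. Form $Y^+$ by adding, for each $k$, the point with component $k$ equal to $R+1$ and all others equal to $0$. A *corner* of $Y$ is a vector $\mathbf u\in\{1,\dots,R+1\}^p$ such that

- no $\mathbf y\in Y^+$ satisfies $\mathbf y<\mathbf u$, and
- for each $k\in P$ there is a *defining point* $\mathbf y^k\in Y^+$ with $y^k_k=u_k$ and $y^k_j<u_j$ for all $j\neq k$.

Replace each value of each objective on $Z_N$ by its rank, and replace $z_k^{\rm ub}$ by $R+1$. By Lemma 1, this maps $U(Z_N)$ injectively into the corners of a set $Y\subseteq\{1,\dots,R\}^p$ with $|Y|\le N$. For the rest of this section we fix $Y$, together with one choice of defining points for each corner.

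Our bounds all rest on the fact that a component of a corner can be recovered from partial information about the others. For $j\ne k$, call a number $v_j$ a *$k$-proxy* for $u_j$ if $y^k_j<v_j\le u_j$. In particular, $u_j$ is a $k$-proxy for itself.

**Lemma 2.** *If $v_j$ is a $k$-proxy for $u_j$ for every $j\ne k$, then*
$$u_k=\min\{y_k:\ \mathbf y\in Y^+,\ y_j<v_j\text{ for all }j\neq k\}.$$

**Proof.** The point $\mathbf y^k$ is a candidate and has value $u_k$. A candidate of smaller value would satisfy $\mathbf y<\mathbf u$. □

In the next two proofs we assign to each corner a record from which Lemma 2 recovers it, and then count the records. Each record also states which index plays which role. This multiplies the count by a constant.

**Proposition 2.** *$Y$ has $O(N^{d-1}R)$ corners.*

**Proof.** Given a corner $\mathbf u$, start with $Q=P$. In a *reduction step* we pick $j\in Q$ and an index $k\in Q\setminus\{j\}$ maximizing $y^k_j$. We record $\mathbf y^k$, which reveals $u_k$. We then call $j$ *deferred* and delete $j$ and $k$ from $Q$.

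The number $y^k_j+1$ is an $i$-proxy for $u_j$ for every $i$ remaining in $Q$. Thus deferred components never obstruct the recovery of components in the final set $Q$. Once the latter are known, Lemma 2 recovers the deferred components in reverse order.

*Case 1: $p$ is even.* After $d-1$ steps, two indices remain. We record one of the two components and recover the other by Lemma 2.

*Case 2: $p$ is odd.* After $d-2$ steps, five indices remain. We claim that they can be named $a,b,c,e,h$ so that
$$y^a_e\ge y^k_e\ \text{ for all }k\in Q\setminus\{e\},\qquad y^a_c\ge y^b_c.\tag{2}$$
For each $j\in Q$, list the indices $k\in Q\setminus\{j\}$ by non-increasing $y^k_j$, and let $\pi(j)$ be the first.

If $\pi(e)=\pi(c)$ for some $e\ne c$, take $a=\pi(e)$ and name the other two indices arbitrarily. Otherwise $\pi$ is a permutation of $Q$. Fix $c$, let $a$ be second in the list of $c$, and let $e=\pi^{-1}(a)$. Then $e\notin\{a,c\}$. Two indices follow $a$ in the list of $c$, and we choose $b\neq e$ among them. This proves (2).

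Now record $\mathbf y^a$ and $u_h$. By (2), we recover $u_b$ using the proxies $y^a_c+1$ and $y^a_e+1$. We next recover $u_c$ using the proxy $y^a_e+1$, and then $u_e$.

In both cases the record consists of $d-1$ points of $Y^+$ and one value. There are $O((N+p)^{d-1}(R+1))$ such records. □

The next proof uses two records. One is short when the defining points are far from the corner, and the other is short when they are close to it.

**Proposition 3.** *$Y$ has $O(N^{1/d}R^{(p-1)(1-1/d)})$ corners.*

**Proof.** For a corner $\mathbf u$ and $k\ne j$, put $D_{kj}=u_j-y^k_j\ge1$. Choose distinct indices $a,b,c,h$ successively so that
$$\begin{aligned}
M_1&=D_{ab}=\max_{k\ne j}D_{kj},\\
M_2&=\min\{D_{ac},D_{bc}\}=\max_{e\notin\{a,b\}}\min\{D_{ae},D_{be}\},\\
M_3&=\min\{D_{ah},D_{bh},D_{ch}\}=\max_{e\notin\{a,b,c\}}\min\{D_{ae},D_{be},D_{ce}\}.
\end{aligned}$$
Then $M_1\ge M_2\ge M_3\ge1$. Put $i_\ell=\lfloor\log M_\ell\rfloor$. We count the corners having a given triple $(i_1,i_2,i_3)$.

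*First record.* Record $u_e$ for $e\notin\{a,b,c,h\}$. Also record $u_b$, $u_c$ and $u_h$, rounded down to multiples of $2^{i_1}$, $2^{i_2}$ and $2^{i_3}$, respectively. The rounding errors are smaller than $M_1$, $M_2$ and $M_3$. Hence the rounded $u_b$ is an $a$-proxy, the rounded $u_c$ is an $a$- and $b$-proxy, and the rounded $u_h$ is an $a$-, $b$- and $c$-proxy.

Lemma 2 recovers $u_a,u_b,u_c,u_h$ in this order. Since proxies are positive and at most $R+1$, the number of records is
$$O\big(R^{p-1}2^{-i_1-i_2-i_3}\big).\tag{3}$$

*Second record.* Say that $k$ *leads* $k'$ in component $e\notin\{k,k'\}$ if $D_{ke}\le D_{k'e}$. Of any two indices, one leads the other in at least $\lceil(p-2)/2\rceil$ components.

We claim that there are distinct indices $k,k',t$ and labels $\sigma(e)\in\{1,2,3\}$, for $e\notin\{k,k',t\}$, such that

- $k$ leads $k'$ in component $t$;
- $D_{ke}\le M_{\sigma(e)}$ for every labeled $e$;
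- label 1 is used $d-1$ times, label 2 is used $d-2$ times, and label 3 is used at most once.

Label 1 is always admissible, so only $t$ and the labels 2 and 3 must be chosen. Write $\{a,b\}=\{a',b'\}$, where $a'$ leads $b'$ on a set $J$ of at least $\lceil(p-2)/2\rceil$ components. Then $D_{a'e}\le M_2$ for $e\in J$.

*Case 1: $p$ is even.* Here $|J|\ge d-1$. Take $(k,k')=(a',b')$ and $t\in J$, and give label 2 to $d-2$ other members of $J$.

*Case 2: $p$ is odd, and $D_{a'e}\le M_3$ for some $e\notin\{a,b,c\}$.* Here $|J|\ge d$. Give $e$ label 3, and proceed as in Case 1 with $J\setminus\{e\}$.

*Case 3: $p$ is odd, and no such $e$ exists.* By the definition of $M_3$, we have $\min\{D_{b'e},D_{ce}\}\le M_3$ for every $e\notin\{a,b,c\}$. Write $\{b',c\}=\{k,k'\}$, where $k$ leads $k'$ on a set $J'$ of at least $d$ components. Take $t=a'$ if $a'\in J'$, and any $t\in J'$ otherwise. Every $e\in J'\setminus\{t\}$ has $D_{ke}\le M_3\le M_2$. Give label 3 to one of these and label 2 to $d-2$ others. This proves the claim.

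Record $\mathbf y^k$ and the numbers $D_{ke}$ for all labeled $e$. These reveal every component except $u_{k'}$ and $u_t$. Because $k$ leads $k'$ in component $t$, the number $y^k_t+1$ is a $k'$-proxy for $u_t$. Lemma 2 therefore recovers $u_{k'}$ and then $u_t$. The number of records is
$$O\big(N\,2^{(d-1)i_1+(d-2)i_2+i_3}\big).\tag{4}$$

*Summation.* For $A,B>0$ and $d\ge2$,
$$\sum_{i\in\mathbb Z}\min\{A2^{-i},B2^{(d-1)i}\}\le4A^{1-1/d}B^{1/d},$$
since the terms decay geometrically on both sides of the point where the two expressions agree. Summing the smaller of (3) and (4) over $i_1$ therefore gives
$$O\big(B_2\,2^{-(i_2+(d-2)i_3)/d}\big)=O\big(B_2\,2^{-i_2/d}\big).$$
Finally, $0\le i_3\le i_2$, and $\sum_{i_2\ge0}(i_2+1)2^{-i_2/d}$ converges. □

Our third bound uses an entropy inequality. It extends the rate bound for codes with locality (Gopalan, Huang, Simitci, & Yekhanin, 2012) to words that are recovered from fragments of other words. The chain in its proof is the principal partition of Fujishige (1980). Its use here is in the spirit of the coding lemma of Paturi, Pudlák, and Zane (1999).

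For random bits indexed by a set $E$, let $H(S)$ denote the Shannon entropy of those indexed by $S\subseteq E$.

**Lemma 3.** *Let $E$ be the disjoint union of sets $W_1,\dots,W_p$, each of size $L$. Suppose that for each $k$ there is a set $G_k$ with $W_k\subseteq G_k\subseteq E$, $H(G_k)\le A$ and $H(W_k\mid G_k\setminus W_k)=0$. Then $H(E)\le pAL/(A+L)$.*

**Proof.** Put $T_0=\emptyset$. While $T_{i-1}\ne E$, choose a nonempty $S_i\subseteq E\setminus T_{i-1}$ minimizing $H(S_i\mid T_{i-1})/|S_i|$. Call the minimum $\lambda_i\in[0,1]$, and put $T_i=T_{i-1}\cup S_i$. The chain rule gives $H(E)=\sum_i\lambda_i|S_i|$. It also gives $\lambda_i\le\lambda_{i+1}$, because $S_i\cup S_{i+1}$ was a candidate at step $i$.

Fix $k$, and put $m_i=|G_k\cap S_i|$ and $n_i=|W_k\cap S_i|$. The chain rule and the minimality of $\lambda_i$ give
$$H(G_k\mid T_{i-1})\ge H(G_k\cap S_i\mid T_{i-1})+H(G_k\mid T_i)\ge\lambda_im_i+H(G_k\mid T_i).$$
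We also have $H(G_k\mid T_{i-1})=H(G_k\setminus W_k\mid T_{i-1})$. Hence, for every $i$,
$$\sum_{\ell\ge i}\lambda_\ell m_\ell\le H(G_k\mid T_{i-1})\le\sum_{\ell\ge i}(m_\ell-n_\ell).\tag{5}$$

Thus all tail sums of $\delta_\ell=(1-\lambda_\ell)m_\ell-n_\ell$ are non-negative. The indices with $\lambda_\ell=1$ form a tail on which $\delta_\ell=-n_\ell$, so $n_\ell=\delta_\ell=0$ there. We omit these indices from the following sums.

The function $\psi(\lambda)=\lambda/(1-\lambda)$ is non-negative, increasing and convex on $[0,1)$. Hence $\sum_\ell\psi(\lambda_\ell)\delta_\ell$ is a non-negative combination of tail sums. Using (5) with $i=1$, we obtain
$$\sum_\ell\psi(\lambda_\ell)n_\ell\le\sum_\ell\lambda_\ell m_\ell\le A.$$
Since $\sum_\ell n_\ell=L$, Jensen's inequality gives $\psi(\sum_\ell\lambda_\ell n_\ell/L)\le A/L$. Equivalently, $\sum_\ell\lambda_\ell n_\ell\le AL/(A+L)$. Summed over $k\in P$, the left sides equal $H(E)$. □

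**Proposition 4.** *$Y$ has $O(N^{p/(1+\alpha)}(\log R)^{p(p-1)})$ corners.*

**Proof.** Write all components with $L=\lceil\log(R+2)\rceil$ bits, most significant first. For a corner $\mathbf u$ and $j\ne k$, let $t_{kj}$ be the first position at which $y^k_j$ and $u_j$ differ. At that position $y^k_j$ has a 0 and $u_j$ has a 1.

There are at most $L^{p(p-1)}$ arrays $(t_{kj})$. Fix one that occurs, and draw $\mathbf u$ uniformly from the corners having that array. Let $W_k$ index the bits of $u_k$. Let $G_k$ consist of $W_k$ and the first $t_{kj}$ bits of $u_j$ for each $j\ne k$.

The point $\mathbf y^k$ determines all bits in $G_k$, so $H(G_k)\le A=\log(N+p)$. The first $t_{kj}$ bits of $u_j$, padded with zeros, form a $k$-proxy for $u_j$. Hence $H(W_k\mid G_k\setminus W_k)=0$ by Lemma 2. By Lemma 3, at most $2^{pAL/(A+L)}$ corners have the fixed array.

Both partial derivatives of $AL/(A+L)$ lie in $[0,1]$. Replacing $A$ by $\log N$ and $L$ by $\log R$ therefore changes the exponent by $O(1)$, and it then equals $p\log N/(1+\alpha)$. □

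We can now state the main result.

**Theorem 4.** *Let $p\ge4$, and consider an instance of type $(N,R)$ satisfying Assumptions 1 and 2. Algorithm 1 returns $Z_N$ and a complete efficient set after solving*
$$O\Big(\min\Big\{N^{d-1}R,\ \ N^{1/d}R^{(p-1)(1-1/d)},\ \ N^{p/(1+\alpha)}(\log R)^{p(p-1)}\Big\}\Big)$$
*subproblems.*

**Proof.** Propositions 2–4 bound $|U(Z_N)|$. Each of the three expressions is at least $N$, because $d\ge2$ and $N\le R^{p-1}$. The result now follows from Proposition 1. □

**Remark 1.** The gain over (1) is a power of $R$ for every fixed $\alpha\in(1,p-1)$.

- If $\alpha\ge2$, then (1) equals $R^{p-1}$, whereas $B_2=R^{p-1-(p-1-\alpha)/d}$.
- If $\alpha<2$ and $p$ is odd, then (1) equals $N^d$, and $B_1$ is smaller by the factor $N/R$.
- If $\alpha<2$ and $p$ is even, then (1) equals $B_1=R^{1+(d-1)\alpha}$. The exponent of $R$ in $B_3$ is smaller by $(\alpha-1)((d-1)\alpha-1)/(1+\alpha)>0$.

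## 4. Example

We illustrate the recovery of a corner with $p=4$, $R=3$ and
$$Y=\{(1,3,1,1),(2,2,1,1),(3,1,1,1),(1,1,1,3),(1,1,2,2),(1,1,3,1)\}.$$
The corner $\mathbf u=(2,3,3,2)$ has defining points $\mathbf y^1=(2,2,1,1)$, $\mathbf y^2=(1,3,1,1)$, $\mathbf y^3=(1,1,3,1)$ and $\mathbf y^4=(1,1,2,2)$.

**Recording:** Following Proposition 2, we defer $j=2$. Among $\mathbf y^1,\mathbf y^3,\mathbf y^4$, the largest second component belongs to $\mathbf y^1$. We record $\mathbf y^1$ and $u_3=3$.

**Recovery:** The record gives $u_1=2$ and the proxy $v_2=3$. The points of $Y$ with $y_1<2$, $y_2<3$ and $y_3<3$ are $(1,1,1,3)$ and $(1,1,2,2)$, so $u_4=2$. The only point of $Y$ with $y_1<2$, $y_3<3$ and $y_4<2$ is $(1,3,1,1)$, so $u_2=3$.

## 5. Worst-case instances

We now examine when Theorem 4 is best possible. The first step places many copies of a product of staircases along a coarse antichain.

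**Lemma 5.** *Let $P_1,\dots,P_n$ partition $P$, let $T,K_1,\dots,K_n$ be positive integers, and put $K=\max_\ell K_\ell$. If $(K+1)T\le R$, there is a set $Y\subseteq\{1,\dots,R\}^p$ of $O(T^{p-1}\max_\ell K_\ell^{|P_\ell|-1})$ mutually non-dominated points that has $\Omega(T^{p-1}\prod_\ell K_\ell^{|P_\ell|-1})$ corners.*

**Proof.** Let $\mathbf a,\mathbf b,\mathbf c$ range over the non-negative integer vectors with the following properties:

- $\mathbf a$ has component sum $T-1$;
- $\mathbf b$ is supported on a single block $P_\ell$ and has sum $K_\ell$;
- $\mathbf c$ has sum $K_\ell-1$ on every block $P_\ell$.

Let $Y$ consist of the points $(K+1)\mathbf a+\mathbf b+\mathbf 1$, and consider the vectors $\mathbf u=(K+1)\mathbf a+\mathbf c+2\cdot\mathbf 1$. There are $\Theta((m+1)^{q-1})$ non-negative integer $q$-vectors with sum $m$, which gives the stated counts.

Suppose that $\mathbf v,\mathbf v'\in\{0,\dots,K\}^p$ and $(K+1)\mathbf a'+\mathbf v'\leqq(K+1)\mathbf a+\mathbf v$. Then $\mathbf a'\leqq\mathbf a$, so $\mathbf a'=\mathbf a$ and $\mathbf v'\leqq\mathbf v$. Distinct vectors $\mathbf b$ are incomparable, so the points of $Y$ are mutually non-dominated. The block sums exclude $\mathbf b\leqq\mathbf c$, so no point of $Y$ lies strictly below any $\mathbf u$.

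Finally, let $k\in P_\ell$. Restrict $\mathbf c$ to $P_\ell$ and increase component $k$ by one. The resulting vector $\mathbf b$, with the same $\mathbf a$, gives a defining point of $\mathbf u$ for $k$. □

**Definition 5.** A *quasiconvex method* receives $s$ and $\mathbf z^{\rm ub}$, and otherwise learns about the instance only through subproblems. In each one it chooses a quasiconvex $g:\mathbb R^p\to\mathbb R\cup\{+\infty\}$. It receives a minimizer of $g\circ\mathbf f$ over $X$ with its objective vector, or a report that $g=+\infty$ on $Z$. It must return $Z_N$ for every finite instance, however ties are broken.

This class includes Algorithm 1. It allows weighted sums, $\epsilon$-constraint and box-constrained problems, and augmented Tchebychev norms with any weights and reference points. The next proof adapts the hiding-set argument of Kaibel and Weltge (2015).

**Lemma 6.** *Let $Y\subseteq\{1,\dots,R\}^p$ be a nonempty set of at most $N$ mutually non-dominated points. There is an instance of type $(N,R)$ on which every quasiconvex method solves at least as many subproblems as $Y$ has corners.*

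**Proof.** Put $V(\mathbf y)=(4^{y_1},\dots,4^{y_p})$, and put $\mathbf c(\mathbf u)=V(\mathbf u)/2$ for each corner $\mathbf u$. Let $\mathbf f$ be the identity. Let $X=Z$ consist of $V(Y)$ and the midpoints of $\mathbf c(\mathbf u)$ and $\mathbf c(\mathbf u')$ for all pairs of distinct corners.

For such a pair we may assume $u_k<u'_k$ for some $k$. The defining point $\mathbf y^k$ of $\mathbf u$ then belongs to $Y$, and $y^k_j\le\max\{u_j,u'_j\}-1$ for all $j$. Component $j$ of the midpoint is $4^{u_j-1}+4^{u'_j-1}$, so $V(\mathbf y^k)$ lies strictly below the midpoint. Hence $Z_N=V(Y)$, and the instance has type $(N,R)$.

Moreover, $V(\mathbf y)\leqq\mathbf c(\mathbf u)$ would imply $\mathbf y<\mathbf u$. Adding any $\mathbf c(\mathbf u)$ to $Z$ thus creates a new non-dominated point. The inputs $s=1$ and $\mathbf z^{\rm ub}=4^{R+2}\mathbf 1$ are valid with or without this point.

For each subproblem, the set $\{\mathbf z:g(\mathbf z)<\min_Zg\}$ is convex and disjoint from $Z$. Since $Z$ contains all the midpoints, this set contains at most one point $\mathbf c(\mathbf u)$. If there are fewer subproblems than corners, some $\mathbf c(\mathbf u)$ lies in none of these sets. Every answer is then also valid for $Z\cup\{\mathbf c(\mathbf u)\}$, and the method fails on one of the two instances. □

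**Theorem 7.** *Let $p\ge4$ and $2\le R\le N\le R^{p-1}$. In each case below there is an instance of type $(N,R)$ on which every quasiconvex method needs the stated number of subproblems:*

1. *$\Omega(NR)$, if $p=5$ and $N\le R^2$;*
2. *$\Omega(N^{1/d}R^{(p-1)(1-1/d)})$, if $N\ge R^{\lceil p/2\rceil-1}$;*
3. *$\Omega(R^{p-\lceil p/q\rceil})$, if $N\ge R^{q-1}$ for an integer $q$ with $2\le q\le p$.*

**Proof.** Fix a small $\gamma\in(0,1/4]$ depending only on $p$. We may assume $R\ge\gamma^{-2}$, since otherwise all the bounds are constants. For $x\ge1$, write $\langle x\rangle=\lceil\gamma x\rceil$. Then $\gamma x\le\langle x\rangle\le x$, and $\langle x\rangle\le2\gamma x$ when $x\ge1/\gamma$. Apply Lemma 5 with the following parameters.

*Case 1.* Take blocks of sizes 3 and 2, with $T=1$, $K_1=\langle\sqrt N\rangle$ and $K_2=\langle R\rangle$. This gives $\Omega(K_1^2K_2)=\Omega(NR)$ corners.

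*Case 2.* Let $\kappa=(R^{p-1}/N)^{1/d}\in[1,R]$. Take blocks of sizes $\lceil p/2\rceil$ and $d$, with $K_1=K_2=\langle\kappa\rangle$ and $T=\langle R/\kappa\rangle$. This gives $\Omega(R^{p-1}/\kappa)=\Omega(B_2)$ corners. Note that $(R/\kappa)^{p-1}\kappa^{\lceil p/2\rceil-1}=N$, and that at least one of $\kappa$ and $R/\kappa$ is at least $1/\gamma$.

*Case 3.* Take $\lceil p/q\rceil$ blocks of size at most $q$, with $T=1$ and all $K_\ell=\langle R\rangle$. This gives $\Omega(R^{p-\lceil p/q\rceil})$ corners.

In each case $(K+1)T\le4\gamma R\le R$ and $|Y|\le c_p\gamma N$, where $c_p$ depends only on $p$. Taking $\gamma\le1/c_p$, we may apply Lemma 6. □

Combining Theorems 4 and 7 gives the following.

**Corollary 8.** *Over instances of type $(N,R)$, the optimal worst-case number of subproblems for a quasiconvex method is*

- *$\Theta(N^{1/2}R^{3/2})$ for $p=4$;*
- *$\Theta(\min\{NR,\ N^{1/2}R^2\})$ for $p=5$;*
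- *$\Theta(N^{1/d}R^{(p-1)(1-1/d)})$ for every $p\ge4$ when $N\ge R^{\lceil p/2\rceil-1}$;*
- *$N^{p/q}$, up to a factor $O((\log R)^{p(p-1)})$, when $N=R^{q-1}$ and $q\ge2$ divides $p$.*

*Algorithm 1 attains each of these bounds.*

Table 1 compares the bounds when $N=R^2$.

**Table 1.** Exponent of $R$ in the number of subproblems when $N=R^2$, ignoring logarithmic factors.

| $p$ | 4 | 5 | 6 | 7 | 9 | 12 |
|---|---|---|---|---|---|---|
| Klamroth et al. (2015) | 4 | 4 | 6 | 6 | 8 | 12 |
| Benchmark (1) | 3 | 4 | 5 | 6 | 8 | 11 |
| Theorem 4 | 5/2 | 3 | 4 | 14/3 | 6 | 8 |
| Theorem 7 (lower bound) | 5/2 | 3 | 4 | 4 | 6 | 8 |

**Remark 2.** The instances of Lemma 6 have geometrically spaced values. Theorem 7 therefore concerns the number of distinct values. It does not exclude further savings by other methods when the values are consecutive integers.

## 6. Conclusion

For $p\ge4$, Algorithm 1 can require on the order of $N^{\lfloor p/2\rfloor}$ subproblems only if some objective takes $\Omega(N)$ distinct values on the non-dominated set. We have bounded the savings that arise when values repeat. Among quasiconvex methods, the resulting order is optimal for four and five objectives, and for any larger number when $N\ge R^{\lceil p/2\rceil-1}$.

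For $p\ge6$ and $R<N<R^{\lceil p/2\rceil-1}$, we have determined the exponent only when $1+\alpha$ is an integer dividing $p$. The remaining cases are open, as is the need for the logarithmic factor in $B_3$. Our results count subproblems, and we have not studied whether the cost of maintaining the local upper bounds admits similar savings.
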